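\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{dsfont}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}

\begin{document}
\title{Nonsingular Entropic Coverage Control:\\
Global Tracking on the Line for Small Regularization\\
and an Obstruction in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when $N$ agents can exactly track the optimality conditions of time-varying, entropy-regularized coverage. The known tracking theorem assumes that a sensitivity matrix stays invertible along the closed loop, and it guarantees neither optimality nor absence of collisions. On an interval, we replace this assumption by the inequality $\varepsilon\le\ell^2/5$, where $\varepsilon$ is the regularization and $1/\ell$ is $N$ times the peak of the target density. We design a controller that, from any distinct interior positions, stays nonsingular, avoids collisions, and converges exponentially to the unique global minimizer. For no $N\ge2$ can the constant $1/5$ be raised above $1/3$. In dimension two or higher, no bound on $\varepsilon$ suffices: on a ball, we construct a smooth target for which every continuous path of stationary configurations periodically collapses to a point. Under explicit bounds on $\varepsilon$, collision-free exponential tracking is recovered in thin corridors and, with a grid of agents, for product densities.
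\end{abstract}

\begin{IEEEkeywords}
Collision avoidance, Coverage control, Entropic regularization, Multi-agent systems, Optimal transport, Time-varying optimization
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{eams} of mobile agents are often asked to spread over a region according to a density that changes in time. Coverage control expresses this task through a cost built on Voronoi cells~\cite{cortes} or on semi-discrete optimal transport (OT)~\cite{inoue,unreg}. Exact tracking laws are obtained by differentiating the first-order conditions of the cost and solving for the velocities~\cite{lee,unreg}. This requires inverting a state-dependent matrix, and since the cost is nonconvex, the inverse need not exist.

Napolitano and di Bernardo~\cite{source} recently developed this design for entropy-regularized OT. Their main theorem gives exponential decay of the position and mass errors without geometric assumptions on the cells. It does assume that the sensitivity matrix is invertible along the whole trajectory, and conditions ensuring this are left open, together with collision avoidance and the description of partial collapse. Moreover, vanishing errors do not imply good coverage, because placing all agents at the mean of the target always satisfies the first-order conditions. Other recent works approach the difficulty differently. Keene \emph{et al.}~\cite{keene} note that bifurcations degrade Newton-type coverage laws, and avoid them by moving a static solution with a known diffeomorphism, which changes the coverage cost. For general nonconvex programs, Vaquero and Cort\'es~\cite{vaquero} obtain local tracking near a reference curve of stationary points. On the line, the unregularized OT problem is solved by quantiles~\cite{unreg}, but this formula is lost under regularization. To our knowledge, no condition on the problem data was known to guarantee nonsingular, globally optimal, collision-free entropic tracking.

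In this work, we give such a condition and determine its limits. Let $\varepsilon$ be the regularization and, on the line, let $\ell$ be the reciprocal of $N$ times the peak density. We make three contributions. (i) On an interval, for $\varepsilon\le\ell^2/5$, we modify the law of~\cite{source} so that it stays nonsingular and collision-free from any distinct interior positions, and converges exponentially to the global minimizer (Theorem~\ref{thm:main}). The target may be multimodal, and its speed need not be small. (ii) We show that $\ell^2/3$ is the exact worst-case threshold for partial collapse on the line, so that our condition is optimal within a factor $5/3$ (Proposition~\ref{prop:collapse}). (iii) In dimension $d\ge2$, we show that no choice of $N$ and $\varepsilon$ gives such a theorem for all targets on a ball (Theorem~\ref{thm:nogo}), and we recover tracking, for small $\varepsilon$, in thin corridors and for product densities covered by a grid (Theorem~\ref{thm:higher}). The positive results rest on an explicit invertibility criterion (Proposition~\ref{prop:inv}).

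\section{Mathematical Preliminaries}
We follow the notation of~\cite{source}. Vectors and matrices are bold, $\mathbf p$ stacks the positions $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $N\ge2$, and $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. Integrals without a domain are over $\Omega$. We use the \emph{bathtub principle}: among functions $0\le f\le f_0$ on $\mathbb R$ of given mass, the integral of $f$ against a nondecreasing function of $|x-c|$ is smallest when $f$ equals the constant $f_0$ on an interval centered at $c$ and vanishes elsewhere.

\subsection{Entropic Semi-Discrete Optimal Transport}
Let $\bar\rho$ be a positive probability density on $\Omega$ and let $c_i(\mathbf x):=\frac12\|\mathbf x-\mathbf p_i\|^2$. The regularized cost, denoted by $\mathcal W^2_{2,\varepsilon}$ in~\cite{source}, is
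\begin{equation}\label{eq:cost}
G(\mathbf p):=\min_{\boldsymbol\Pi}\sum_{i=1}^N\int\Pi_i\big(c_i+\varepsilon\log(N\Pi_i)\big)\bar\rho\dd\mathbf x .
\end{equation}
The minimum is over measurable $\Pi_i\ge0$ with $\sum_i\Pi_i=1$ and $\int\Pi_i\bar\rho\dd\mathbf x=1/N$. Its value for $\varepsilon=0$ is denoted by $\mathcal W_2^2(\mathbf p)$. For $\varepsilon>0$, a dual variable $\boldsymbol\phi\in\mathbb R^N$ defines assignments, masses, and barycenters by
\begin{gather}
\Pi_i:=\frac{e^{(\phi_i-c_i)/\varepsilon}}{\sum_je^{(\phi_j-c_j)/\varepsilon}}
=\frac{e^{(\mathbf p_i^\top\mathbf x+\psi_i)/\varepsilon}}{\sum_je^{(\mathbf p_j^\top\mathbf x+\psi_j)/\varepsilon}},\label{eq:softmax}\\
a_i:=\int\Pi_i\bar\rho\dd\mathbf x,\qquad
\mathbf b_i:=\frac1{a_i}\int\mathbf x\,\Pi_i\bar\rho\dd\mathbf x,\nonumber
\end{gather}
where $\psi_i:=\phi_i-\frac12\|\mathbf p_i\|^2$. When $\boldsymbol\phi$ makes all masses equal, \eqref{eq:softmax} solves~\eqref{eq:cost} and $\nabla G=(\mathbf p-\mathbf b)/N$~\cite{peyre,source}. Thus $\mathbf p$ is \emph{stationary} if and only if, for some $\boldsymbol\phi$, the errors
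\[
\mathbf e_p:=\mathbf p-\mathbf b,\qquad \mathbf e_a:=\mathbf a-\mathbf 1_N/N
\]
both vanish. Stationary configurations lie in $\Omega^N$, and $G$ has a global minimizer because it is coercive. For distinct agents and fixed $\boldsymbol\phi$, as $\varepsilon\to0$, $a_i$ tends to the mass of the \emph{Laguerre cell}, the set where $i$ minimizes $c_i-\phi_i$.

\subsection{Sensitivities}
We fix $\phi_N=0$ and write $\boldsymbol\phi=\mathbf E\widehat{\boldsymbol\phi}$ with $\mathbf E:=[\mathbf I_{N-1}\ \mathbf 0_{N-1}]^\top$. Let $\mathbf S_{pb},\mathbf S_{\phi b}$ be the Jacobians of $\mathbf b$ with respect to $\mathbf p,\boldsymbol\phi$, and let $\mathbf S_{pa},\mathbf S_{\phi a}$ be those of $\mathbf a$. For $\sigma\in(0,1]$, set
\begin{equation}\label{eq:M}
\mathbf M_\sigma:=\begin{bmatrix}
\mathbf I_{dN}-\sigma\mathbf S_{pb}&-\sigma\mathbf S_{\phi b}\mathbf E\\
\mathbf E^\top\mathbf S_{pa}&\mathbf E^\top\mathbf S_{\phi a}\mathbf E
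\end{bmatrix}.
\end{equation}
The matrix inverted in~\cite{source} is $\mathbf M_1$.

For each $\mathbf x$, let $I$ be a random index with law $\boldsymbol\Pi(\mathbf x)$. A variation $\delta\mathbf p_i=\mathbf v_i$, $\delta\psi_i=\zeta_i$ produces
\begin{equation}\label{eq:variation}
\delta\Pi_i=\tfrac1\varepsilon\Pi_i\,(h_i-\mathbb E h_I),\qquad h_i:=\mathbf v_i^\top\mathbf x+\zeta_i .
\end{equation}
In particular, $\mathbf S_{\phi a}$ is the Laplacian of the complete graph with weights $\frac1\varepsilon\int\Pi_i\Pi_j\bar\rho\dd\mathbf x>0$, so $\mathbf E^\top\mathbf S_{\phi a}\mathbf E$ is positive definite.

\subsection{Coverage and Quantization}
Static coverage is a quantization problem. For the Voronoi cost on the line, the locally optimal quantizer is unique when the density is log-concave~\cite{kieffer}. For equal masses and $d\ge2$, the unregularized cost has stationary points of high energy~\cite{merigot}. The loss~\eqref{eq:cost} also appears in clustering, where Mena~\cite{mena} computes its Hessian and proves convergence of Sinkhorn-EM for a one-parameter mixture of two Gaussians. The splitting of coincident points when their variance exceeds the regularization is the phase transition of deterministic annealing~\cite{rose}. We use these last two ideas in Lemma~\ref{lem:dual} and Lemma~\ref{lem:sep}(i), respectively.

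\section{Modeling and Problem Statement}
The agents obey $\dot{\mathbf p}_i=\mathbf u_i$. The target is a positive probability density $\bar\rho(\cdot,t)$ on $\Omega$, so that $G$ depends on $t\ge0$. As in~\cite{source}, the controller is centralized and knows $\bar\rho$ and $\partial_t\bar\rho$. The following regularity is assumed throughout.
\begin{assumption}\label{ass}
$\bar\rho$ and $\partial_t\bar\rho$ are continuous, and $\partial_t\bar\rho$ is bounded.
\end{assumption}

Write $\mathbf x=(s,\mathbf y)\in\mathbb R\times\mathbb R^{d-1}$, extend $\bar\rho$ by zero, and define
\begin{gather*}
R:=\sup_{t}\int_{\mathbb R^{d-1}}\sup_s\bar\rho(s,\mathbf y,t)\dd\mathbf y,\\
r:=\max_{(s,\mathbf y)\in\Omega}\|\mathbf y\|,\qquad \ell:=\frac1{NR}.
\end{gather*}
For $d=1$ this means $R=\sup\bar\rho$ and $r=0$, and every interval of mass $1/N$ has length at least $\ell$. Statements involving $R$ or $\ell$ presuppose $R<\infty$.

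For gains $K_x,K_\phi>0$, we consider laws of the form
\begin{equation}\label{eq:law}
\begin{bmatrix}\dot{\mathbf p}\\ \dot{\widehat{\boldsymbol\phi}}\end{bmatrix}
=\mathbf M_\sigma^{-1}
\begin{bmatrix}-K_x\mathbf e_p+\sigma\,\partial_t\mathbf b\\
-\mathbf E^\top(K_\phi\mathbf e_a+\partial_t\mathbf a)\end{bmatrix},
\end{equation}
where $\partial_t$ is taken at fixed $(\mathbf p,\boldsymbol\phi)$. The \emph{nominal law} of~\cite{source} has $\sigma\equiv1$ and constant $\varepsilon$. By~\cite[Theorem~1]{source}, it gives $\dot{\mathbf e}_p=-K_x\mathbf e_p$ and $\dot{\mathbf e}_a=-K_\phi\mathbf e_a$ provided that $\mathbf M_1$ remains invertible.

Our aim is to find conditions on $\bar\rho$, $N$, and $\varepsilon$ under which bounded inputs drive both errors to zero exponentially, keep the agents apart, and steer them to a global minimizer of $G(\cdot,t)$. The nominal law cannot do this from all initial positions. For a static target, the errors are local coordinates near any stationary point at which $\mathbf M_1$ is invertible, so every such point attracts a neighborhood. On the line, this includes the fully collapsed saddle of~\cite[Proposition~2]{source}.

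\section{Nonsingular Entropic Coverage Control}
We begin by reducing the invertibility of~\eqref{eq:M} to an eigenvalue bound.

\begin{lemma}[Elimination of the dual variable]\label{lem:dual}
For every $\mathbf p\in\mathbb R^{dN}$ and every positive probability vector $\mathbf a$, exactly one $\widehat{\boldsymbol\phi}$ produces the masses $\mathbf a$, and it is $C^1$ in $(\mathbf p,\mathbf a,t)$. Let $\mathbf B(\mathbf p,\mathbf a)$ be the resulting barycenters and let $\mathbf J:=\partial\mathbf B/\partial\mathbf p$.
\begin{enumerate}
\item[(i)] $\mathbf M_\sigma$ is invertible if and only if $\mathbf I-\sigma\mathbf J$ is. At equal masses, $\nabla^2G=(\mathbf I-\mathbf J)/N$.
\item[(ii)] $\mathbf J$ is self-adjoint for $\langle\mathbf v,\mathbf v'\rangle_a:=\sum_ia_i\mathbf v_i^\top\mathbf v_i'$, and
\begin{equation}\label{eq:J}
\langle\mathbf v,\mathbf J\mathbf v\rangle_a=\frac1\varepsilon\min_{\boldsymbol\zeta\in\mathbb R^N}\int\Var(h_I)\bar\rho\dd\mathbf x .
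\end{equation}
The minimizers are the $\boldsymbol\zeta$ for which~\eqref{eq:variation} preserves the masses.
\item[(iii)] At fixed $\mathbf p$, $\|\delta\mathbf B_i\|\le D\|\delta\mathbf a\|_1/a_i$.
\item[(iv)] Let $\mathbf p$ be bounded, the masses be bounded away from zero, and $\varepsilon$ lie in a compact subset of $(0,\infty)$. Then $\boldsymbol\phi$ is bounded, uniformly over all targets on $\Omega$. If also $\sigma\lmax(\mathbf J)\le\kappa<1$, so is $\mathbf M_\sigma^{-1}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The masses equal $\mathbf a$ exactly at the critical points of
\[
\widehat{\boldsymbol\phi}\mapsto\mathbf a^\top\boldsymbol\phi-\varepsilon\int\log\Big(\sum_je^{(\phi_j-c_j)/\varepsilon}\Big)\bar\rho\dd\mathbf x .
\]
This function has Hessian $-\mathbf E^\top\mathbf S_{\phi a}\mathbf E\prec0$. It is at most $\mathbf a^\top\boldsymbol\phi-\max_j\phi_j$ plus a constant, so it tends to $-\infty$ at infinity. Hence the critical point exists and is unique. The implicit function theorem gives its regularity and
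\[
\mathbf J=\mathbf S_{pb}-\mathbf S_{\phi b}\mathbf E(\mathbf E^\top\mathbf S_{\phi a}\mathbf E)^{-1}\mathbf E^\top\mathbf S_{pa}.
\]
Thus $\mathbf I-\sigma\mathbf J$ is a Schur complement of $\mathbf M_\sigma$. Together with the formula for $\nabla G$, this proves (i).

The conditions $\int\delta\Pi_i\bar\rho\dd\mathbf x=0$ are the normal equations of the least-squares problem in~\eqref{eq:J}. For two mass-preserving variations $h,h'$, \eqref{eq:variation} gives
\[
\langle\mathbf v',\mathbf J\mathbf v\rangle_a=\sum_i\int h_i'\,\delta\Pi_i\,\bar\rho\dd\mathbf x=\frac1\varepsilon\int\Cov(h_I',h_I)\bar\rho\dd\mathbf x,
\]
which proves (ii).

For (iii), set $F_{ij}:=\frac1\varepsilon(\delta\phi_i-\delta\phi_j)\int\Pi_i\Pi_j\bar\rho\dd\mathbf x$. Then $\delta a_i=\sum_jF_{ij}$. Since $a_i\delta\mathbf B_i=\int(\mathbf x-\mathbf b_i)\delta\Pi_i\bar\rho\dd\mathbf x$, we also have $a_i\|\delta\mathbf B_i\|\le D\sum_j|F_{ij}|$. With $A:=\{k:\delta\phi_k\ge\delta\phi_i\}$,
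\[
\sum_j\max(F_{ij},0)\le\sum_{k\in A,\,j\notin A}F_{kj}=\sum_{k\in A}\delta a_k\le\tfrac12\|\delta\mathbf a\|_1 .
\]
The negative parts obey the same bound, and (iii) follows.

Finally, $a_i/a_N$ is an average of $\Pi_i/\Pi_N$ over $\Omega$, so
\[
|\phi_i-\varepsilon\log(a_i/a_N)|\le\max_\Omega|c_i-c_N|.
\]
Hence $\boldsymbol\phi$ is bounded and the $\Pi_i$ are bounded away from zero on $\Omega$. All sensitivities and $(\mathbf E^\top\mathbf S_{\phi a}\mathbf E)^{-1}$ are then bounded. By (ii), $(\mathbf I-\sigma\mathbf J)^{-1}$ has weighted norm at most $1/(1-\kappa)$, and block inversion gives (iv).
\end{IEEEproof}

The key estimate bounds~\eqref{eq:J} using only the spacing of the agents. It combines a discrete form of the variance inequality of Cacoullos~\cite{cacoullos} with a comparison to the logistic law. The logistic profile is known to describe an interface between two cells as $\varepsilon\to0$~\cite{altschuler}. Here it gives a bound for every $\varepsilon$, however much the cells overlap.

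\begin{proposition}[Invertibility criterion]\label{prop:inv}
Let $d\ge1$ and $\mathbf p_i=(s_i,\mathbf y_i)$, with $s_{k+1}-s_k\ge g>0$ and $\|\mathbf y_i\|\le r$. If all masses are at least $\alpha$, then
\begin{equation}\label{eq:bound}
\lmax(\mathbf J)\le\frac{4R}{\alpha g}\,\Gamma,\qquad
\Gamma:=\frac{\pi^2\varepsilon^2}{3g^2}+r^2+\frac{4r^4}{g^2}.
\end{equation}
In particular, $\mathbf M_\sigma$ is invertible if $4\sigma R\Gamma<\alpha g$.
\end{proposition}
\begin{IEEEproof}
For $1\le k<N$, let $Q_k:=\sum_{i>k}\Pi_i$, defined on all of $\mathbb R^d$. Set $g_k:=s_{k+1}-s_k$, $\mathbf w_k:=\mathbf v_{k+1}-\mathbf v_k$, and
\[
H_k:=h_{k+1}-h_k=\mathbf w_k^\top\mathbf x-\gamma_k .
\]
The constants $\gamma_k$ can be chosen freely through $\boldsymbol\zeta$. The covariances $C_{kl}:=\Cov(\mathds 1_{I>k},\mathds 1_{I>l})$ equal $(1-Q_k)Q_l\ge0$ for $k\le l$, and
\[
\varepsilon\,\partial_sQ_k=\Cov(\mathds 1_{I>k},s_I)=\sum_lC_{kl}g_l .
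\]
Using $2H_kH_l\le H_k^2g_l/g_k+H_l^2g_k/g_l$, we obtain
\begin{equation}\label{eq:cac}
\Var(h_I)=\sum_{k,l}C_{kl}H_kH_l\le\varepsilon\sum_k\frac{H_k^2}{g_k}\,\partial_sQ_k .
\end{equation}

Fix $k$ and let $\Lambda:=\log(Q_k/(1-Q_k))$. By~\eqref{eq:softmax},
\[
\varepsilon\nabla\Lambda=\mathbb E[\mathbf p_I\mid I>k]-\mathbb E[\mathbf p_I\mid I\le k],
\]
and therefore
\begin{equation}\label{eq:logit}
\partial_s\Lambda\ge g/\varepsilon,\qquad\|\nabla_{\mathbf y}\Lambda\|\le2r/\varepsilon .
\end{equation}
So $\Lambda(\cdot,\mathbf y)$ is a bijection of $\mathbb R$. Its inverse $\Theta(\cdot,\mathbf y)$ is $(\varepsilon/g)$-Lipschitz, and $\Theta$ is $(2r/g)$-Lipschitz in $\mathbf y$. Let $Z$ be a standard logistic variable, whose variance is $\pi^2/3$. Then $\Theta(Z,\mathbf y)$ has distribution function $Q_k(\cdot,\mathbf y)$ and, being a Lipschitz image of $Z$, variance at most $\pi^2\varepsilon^2/(3g^2)$.

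Write $\mathbf w_k=(w,\mathbf w')$ and choose $\gamma_k:=w\,\mathbb E\Theta(Z,\mathbf 0)$. For $\|\mathbf y\|\le r$, splitting the second moment into variance and squared mean gives
\begin{align*}
\int_{\mathbb R}H_k^2\,\partial_sQ_k\dd s
&\le\frac{\pi^2\varepsilon^2w^2}{3g^2}+\Big(\frac{2r^2}{g}|w|+r\|\mathbf w'\|\Big)^2\\
&\le\Gamma\|\mathbf w_k\|^2 .
\end{align*}
We multiply by $\sup_s\bar\rho(s,\mathbf y,t)$ and integrate in $\mathbf y$. By~\eqref{eq:J} and~\eqref{eq:cac},
\[
\langle\mathbf v,\mathbf J\mathbf v\rangle_a\le\frac{R\Gamma}g\sum_k\|\mathbf w_k\|^2\le\frac{4R\Gamma}g\|\mathbf v\|^2\le\frac{4R\Gamma}{\alpha g}\langle\mathbf v,\mathbf v\rangle_a .
\]
\end{IEEEproof}

On the line, the spacing required by~\eqref{eq:bound} is a consequence of the first-order conditions, even in a relaxed form.

\begin{lemma}[Separation]\label{lem:sep}
Let $d=1$.
\begin{enumerate}
\item[(i)] If $\varepsilon<\ell^2/3$, every local minimizer of $G$ has distinct positions.
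\item[(ii)] Let $\varepsilon\le\ell^2/5$ and $\sigma\in(0,1]$, and evaluate $\mathbf a,\mathbf b,\mathbf J$ with regularization $\sigma^3\varepsilon$. Suppose that $p_1<\dots<p_N$, that $a_i\ge\sigma/N$ for all $i$, and that $p_{k+1}-p_k\ge\sigma(b_{k+1}-b_k)$ for all $k$. Then
\[
p_{k+1}-p_k\ge0.82\,\sigma^2\ell,\qquad\sigma\lmax(\mathbf J)\le0.96 .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $f_i:=\Pi_i\bar\rho/a_i$, a probability density with mean $b_i$.

For (i), suppose that $p_i=p_j$ with $i\ne j$. Equal masses force $\Pi_i=\Pi_j\le1/2$, so $f_i\le1/(2\ell)$. By the bathtub principle, the variance of $f_i$ is at least $\ell^2/3$. The variation $h_i=-h_j=x-b_i$, with all other components zero, has $\mathbb Eh_I=0$ and preserves the masses. By~\eqref{eq:J}, its Rayleigh quotient is the variance of $f_i$ divided by $\varepsilon$, which exceeds one. Hence $\nabla^2G$ has a negative eigenvalue.

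For (ii), consider any regularization $\varepsilon'$ and two agents with $g:=p_j-p_i>0$. By~\eqref{eq:softmax}, $f_j/f_i=e^{g(x-c)/\varepsilon'}$ for some $c\in\mathbb R$. Consequently,
\begin{equation}\label{eq:pair}
b_j-b_i=\int(x-c)\tanh\Big(\frac{g(x-c)}{2\varepsilon'}\Big)(f_i+f_j)\dd x .
\end{equation}
Take $(i,j)=(k,k+1)$ and $\varepsilon'=\sigma^3\varepsilon$. The function $f_k+f_{k+1}$ has mass $2$ and is at most $1/(\sigma\ell)$. The bathtub principle gives
\[
b_{k+1}-b_k\ge\sigma\ell\,\beta\Big(\frac{\ell g}{2\sigma^2\varepsilon}\Big),\quad
\beta(\theta):=2\int_0^1u\tanh(\theta u)\dd u .
\]
Since $\beta$ is increasing, $\xi:=g/(\sigma^2\ell)>0$ satisfies $\xi\ge\beta(5\xi/2)$. Since $\beta$ is concave on $[0,\infty)$ and $\beta(0)=0$, the ratio $\beta(5\xi/2)/\xi$ is nonincreasing. It is therefore enough to check that $\beta(2.05)>0.82$. From $\tanh z=1-2/(1+e^{2z})$ and $\int_0^\infty u(1+e^u)^{-1}\dd u=\pi^2/12$,
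\begin{align*}
\beta(\theta)&=1-\frac{\pi^2}{12\theta^2}+4\int_1^\infty\frac{u\dd u}{1+e^{2\theta u}}\\
&\ge1-\frac{\pi^2}{12\theta^2}+\frac4{1+e^{2\theta}}\Big(\frac1{2\theta}+\frac1{4\theta^2}\Big).
\end{align*}
At $\theta=2.05$ this exceeds $0.804+0.019$, so $\xi\ge0.82$. Applying~\eqref{eq:bound} with $r=0$, $\alpha=\sigma/N$, and regularization $\sigma^3\varepsilon$ now gives
\begin{equation}\label{eq:kappa}
\sigma\lmax(\mathbf J)\le\frac{4\pi^2\sigma^6\varepsilon^2}{3\ell\,(0.82\,\sigma^2\ell)^3}\le\frac{4\pi^2}{75\cdot0.82^3}<0.96 .
\end{equation}
\end{IEEEproof}

We now design the closed loop so that it preserves the hypotheses of Lemma~\ref{lem:sep}(ii). In~\eqref{eq:law}, we set
\begin{equation}\label{eq:ramp}
\sigma(t):=1-(1-\sigma_0)e^{-K_xt},\qquad\varepsilon_t:=\sigma(t)^3\varepsilon,
\end{equation}
and evaluate $\mathbf a$, $\mathbf b$, and $\mathbf M_\sigma$ with regularization $\varepsilon_t$. The factor $\sigma$ acts as in a fixed-point homotopy~\cite{chow}, and the law tends to the nominal one as $t\to\infty$. The feedforward terms become
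\begin{gather*}
\partial_ta_i=\int\partial_t(\Pi_i\bar\rho)\dd x,\qquad
\partial_tb_i=\frac1{a_i}\int(x-b_i)\,\partial_t(\Pi_i\bar\rho)\dd x,\\
\partial_t\Pi_i=-\frac{3\dot\sigma}\sigma\,\Pi_i\Big(\log\Pi_i-\sum_j\Pi_j\log\Pi_j\Big).
\end{gather*}

Let $\Omega=[0,D]$ and label the agents so that $0<p_1(0)<\dots<p_N(0)<D$. Let $\Delta$ be the length of the shortest of the $N+1$ intervals they cut out. Take any $\boldsymbol\phi(0)$ whose Laguerre cells have positive mass, such as $\boldsymbol\phi(0)=\mathbf 0_N$, and choose
\begin{equation}\label{eq:init}
0<\sigma_0\le\min\{\Delta/D,\ Na_1(0),\dots,Na_N(0)\}.
\end{equation}
Every sufficiently small $\sigma_0$ satisfies~\eqref{eq:init}, because the $a_i(0)$ tend to the Laguerre masses as $\sigma_0\to0$.

\begin{theorem}[Global collision-free tracking]\label{thm:main}
Let $d=1$, let Assumption~\ref{ass} hold, and let $0<\varepsilon\le\ell^2/5$.
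\begin{enumerate}
\item[(i)] For each $t$, exactly one stationary configuration $\mathbf p^\star(t)$ has strictly increasing positions. Up to relabeling, it is the only local minimizer of $G(\cdot,t)$, hence the global one. Its gaps are at least $0.82\,\ell$, and $\mathbf M_1$ is invertible there. The path $\mathbf p^\star$ and its dual variable are $C^1$, have bounded derivatives, and solve the nominal law.
\item[(ii)] Let $K_\phi\ge K_x>0$. From any distinct interior positions, initialized as above, the closed loop~\eqref{eq:law}, \eqref{eq:ramp} has a unique solution for all $t\ge0$. The agents remain in $\Omega$, both $\mathbf M_\sigma^{-1}$ and the inputs are bounded, and
\begin{gather}
p_{k+1}(t)-p_k(t)\ge0.82\,\sigma(t)^2\ell,\label{eq:gap}\\
\mathbf e_a(t)=e^{-K_\phi t}\mathbf e_a(0),\quad\|\mathbf e_p(t)\|_\infty\le De^{-K_xt},\label{eq:errors}\\
\|\mathbf p(t)-\mathbf p^\star(t)\|\le300\,N^{3/2}D\,e^{-K_xt}.\label{eq:global}
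\end{gather}
The errors evaluated with $\varepsilon$ in place of $\varepsilon_t$ are $O(e^{-K_xt})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\mathcal C$ be the convex set of all $\mathbf p\in\mathbb R^N$ with $p_{k+1}-p_k\ge0.82\,\ell$ for every $k$. By Lemma~\ref{lem:sep}(ii) with $\sigma=1$, it contains every strictly increasing stationary configuration. At equal masses, \eqref{eq:bound} and the computation in~\eqref{eq:kappa} give
\begin{equation}\label{eq:contract}
\mathbf 0\preceq\mathbf J\preceq0.96\,\mathbf I\quad\text{on }\mathcal C .
\end{equation}
Hence $G$ is strongly convex on $\mathcal C$ and has at most one stationary point there. By Lemma~\ref{lem:sep}(i), every local minimizer can be relabeled to be strictly increasing, and a global minimizer exists. This proves existence, uniqueness, and optimality of $\mathbf p^\star$.

The path $\mathbf p^\star$ is continuous, being the unique minimizer of a continuous function on the compact set of ordered configurations in $\Omega^N$. By Lemma~\ref{lem:dual}, $\mathbf M_1^{-1}$ is bounded along it. The implicit function theorem, applied to $\mathbf e_p=\mathbf 0$ and $\mathbf E^\top\mathbf e_a=\mathbf 0$, shows that it is $C^1$ and solves the nominal law. The derivative is bounded by Assumption~\ref{ass}, which completes (i).

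For (ii), let $\mathbf q:=\mathbf p(0)-\sigma_0\mathbf b(0)$. Since $b_i\in[0,D]$ and $\sigma_0D\le\Delta$,
\begin{equation}\label{eq:q}
0\le q_1\le\dots\le q_N\le(1-\sigma_0)D .
\end{equation}
By~\eqref{eq:init} and~\eqref{eq:q}, Lemma~\ref{lem:sep}(ii) applies at $t=0$. The initial state therefore lies in the open set $\mathcal U$ of triples $(\mathbf p,\widehat{\boldsymbol\phi},t)$ with strictly increasing positions and invertible $\mathbf M_\sigma$. On $\mathcal U$, the vector field is continuous and locally Lipschitz in the state, so there is a unique maximal solution.

Along this solution, the two block rows of~\eqref{eq:law} and the identity $\sum_ia_i=1$ give
\[
\dot{\mathbf p}-\sigma\dot{\mathbf b}=-K_x(\mathbf p-\mathbf b),\qquad\dot{\mathbf e}_a=-K_\phi\mathbf e_a .
\]
Since $\dot\sigma=K_x(1-\sigma)$, the first equation reads $\frac{\mathrm d}{\mathrm dt}(\mathbf p-\sigma\mathbf b)=-K_x(\mathbf p-\sigma\mathbf b)$. With $\tau:=e^{-K_xt}$, we obtain
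\begin{equation}\label{eq:closed}
\mathbf p=\sigma\mathbf b+\tau\mathbf q,\qquad
a_i\ge\frac{1-(1-\sigma_0)e^{-K_\phi t}}N\ge\frac\sigma N .
\end{equation}
By~\eqref{eq:q} and~\eqref{eq:closed}, the agents stay in $[0,D]$ and Lemma~\ref{lem:sep}(ii) applies at all times. This gives~\eqref{eq:gap} and $\sigma\lmax(\mathbf J)\le0.96$. As $\sigma\ge\sigma_0$, Lemma~\ref{lem:dual}(iv) bounds $\boldsymbol\phi$ and $\mathbf M_\sigma^{-1}$, and Assumption~\ref{ass} then bounds the inputs. On bounded time intervals the solution stays in a compact subset of $\mathcal U$, so it exists for all $t\ge0$. Moreover, $\mathbf e_p=\tau(\mathbf q-(1-\sigma_0)\mathbf b)$, which yields~\eqref{eq:errors}.

Inequality~\eqref{eq:global} is trivial for $\tau>1/2$, so let $\tau\le1/2$ and $\mathbf z:=\mathbf p/\sigma^3$. By~\eqref{eq:gap}, $\mathbf z\in\mathcal C$, and
\[
|z_i-p_i|\le D\big((1-\tau)^{-3}-1\big)\le14D\tau .
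\]
By~\eqref{eq:softmax}, the pairs $(\mathbf p,\varepsilon_t)$ and $(\mathbf z,\varepsilon)$ generate the same family of assignments. Hence $\mathbf b=\mathbf B(\mathbf z,\mathbf a)$, where $\mathbf B$ is computed with $\varepsilon$. On the segment from $\mathbf a$ to $\mathbf 1_N/N$ the masses are at least $1/(2N)$, and $\|\mathbf e_a\|_1\le2\tau$. Lemma~\ref{lem:dual}(iii) thus gives
\[
|b_i-B_i(\mathbf z,\mathbf 1_N/N)|\le4ND\tau .
\]
By~\eqref{eq:contract}, $\|\mathbf B(\mathbf z,\mathbf 1_N/N)-\mathbf p^\star\|\le0.96\|\mathbf z-\mathbf p^\star\|$. Combining these bounds with~\eqref{eq:errors},
\[
\|\mathbf p-\mathbf p^\star\|\le(15+4N)\sqrt N D\tau+0.96\,\|\mathbf p-\mathbf p^\star\| .
\]
This proves~\eqref{eq:global}, since $25(15+4N)\le300N$ for $N\ge2$.

Finally, the state is bounded, so $\mathbf a$ and $\mathbf b$ have uniformly bounded derivatives with respect to the regularization on $[\sigma_0^3\varepsilon,\varepsilon]$. The last claim follows from $\varepsilon-\varepsilon_t\le3\varepsilon\tau$.
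\end{IEEEproof}

In this regime, the invertibility assumed in~\cite[Theorem~1]{source} has become a conclusion. The limit is the global optimum, and the constant in~\eqref{eq:global} is independent of $\varepsilon$, of the target, and of the initial state. No static optimization is needed to initialize the law.

We next examine the role of $\varepsilon$. The loss in unregularized cost at the entropic optimum is at most $\varepsilon\log N$ by~\cite[Proposition~1]{source}. For the configuration reached in Theorem~\ref{thm:main}, it is of fourth order.

\begin{proposition}[Sub-optimality gap]\label{prop:bias}
If $d=1$ and $\varepsilon\le\ell^2/5$, then at every time
\[
\mathcal W_2^2(\mathbf p^\star)-\min_{\mathbf p}\mathcal W_2^2(\mathbf p)\le3\varepsilon^4/\ell^6 .
\]
\end{proposition}
\begin{IEEEproof}
Let $x_k$ be the $k/N$-quantile of $\bar\rho$, and let $p_i^0$ be the barycenter of $\bar\rho$ on $[x_{i-1},x_i]$. The monotone coupling is optimal on the line, so $\mathcal W_2^2(\mathbf p)=\mathcal W_2^2(\mathbf p^0)+\|\mathbf p-\mathbf p^0\|^2/(2N)$ for ordered $\mathbf p$. With $Q_k$ evaluated at $\mathbf p^\star$, define $\delta_0=\delta_N=0$ and
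\[
\delta_k:=N\int(x-c)\big(\mathds 1_{x>x_k}-Q_k\big)\bar\rho\dd x .
\]
Because the masses are equal, $\delta_k$ does not depend on $c$, and $p_i^\star-p_i^0=\delta_i-\delta_{i-1}$. The choice $c=x_k$ shows that $\delta_k\ge0$. Now choose $c$ with $Q_k(c)=1/2$. Replacing $\mathds 1_{x>x_k}$ by $\mathds 1_{x>c}$ can only increase the integrand, so~\eqref{eq:logit} with $g=0.82\,\ell$ gives
\[
\delta_k\le\frac2\ell\int_0^\infty\frac{u\dd u}{1+e^{gu/\varepsilon}}=\frac{\pi^2\varepsilon^2}{6\cdot0.82^2\,\ell^3}.
\]
The same bound holds for $|p_i^\star-p_i^0|$, and half its square is below $3\varepsilon^4/\ell^6$.
\end{IEEEproof}

\begin{proposition}[Partial collapse threshold]\label{prop:collapse}
For every $N\ge2$, $\ell>0$, and $\varepsilon>\ell^2/3$, there is a smooth static target on an interval, with $\max\bar\rho=1/(N\ell)$, for which every stationary configuration has two coincident agents.
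\end{proposition}
\begin{IEEEproof}
By scaling, let $\ell=1$. For large $n$, set $A^-:=[0,2]$ and $A^+:=[n+2,n+N]$. Choose a smooth positive probability density on $[0,n+N]$ with
\[
\max N\bar\rho=1,\qquad\|N\bar\rho-\mathds 1_{A^-\cup A^+}\|_{L^1}\le n^{-3}.
\]
Suppose that, for arbitrarily large $n$, there is a stationary configuration with all gaps $g_k:=p_{k+1}-p_k$ positive. Let $f_i:=N\Pi_i\bar\rho$ and $m_i^\pm:=\int_{A^\pm}f_i\dd x$. Then $m_i^-+m_i^+=1+O(n^{-3})$ and $p_i=nm_i^++O(1)$. Along a subsequence, $m_i^+\to m_i\in[0,1]$, with $\sum_im_i=N-2$. Since $f_j/f_i$ is exponential and the two blocks are at distance $n$,
\begin{equation}\label{eq:cross}
m_i^+m_j^-\le e^{-n(p_j-p_i)/\varepsilon}\qquad(i<j).
\end{equation}

We claim that $m_k>0$ implies $m_{k+1}=1$. Otherwise $m_k^+,m_{k+1}^-\ge\mu>0$ for large $n$, and $ng_k$ is bounded by~\eqref{eq:cross}. One of the blocks is at distance at least $n/2$ from the point $c$ in~\eqref{eq:pair}. Hence
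\[
g_k\ge\frac{\mu n}2\tanh\frac{ng_k}{4\varepsilon}\ge\mu'n^2g_k
\]
for a constant $\mu'>0$, which is impossible for large $n$.

The claim and $\sum_im_i=N-2$ force $m_1=m_2=0$ and $m_i=1$ for $i\ge3$. Put $\nu:=m_1^++m_2^+$. If $N=2$, then $\nu=0$. If $N\ge3$, then $g_2/n\to1$, and the mass balance on $A^-$ gives $\sum_{j\ge3}m_j^-=\nu+O(n^{-3})$. Summing~\eqref{eq:cross} over $i\le2<j$ yields
\[
\nu\big(\nu+O(n^{-3})\big)\le2Ne^{-ng_2/\varepsilon},
\]
so $\nu=O(n^{-3})$. Thus $f:=f_1+f_2\le1$ has mass $O(n^{-3})$ outside $[0,2]$. If $\bar x$ is the mean of $f/2$, then
\[
\int(x-\bar x)^2f\dd x\le\int(x-1)^2f\dd x\le\tfrac23+O(1/n).
\]
Let $\vartheta(x):=\tanh(g_1(x-c)/(2\varepsilon))$, with $c$ such that $f_2-f_1=\vartheta f$. This function is $g_1/(2\varepsilon)$-Lipschitz, so
\[
g_1=\int(x-\bar x)\big(\vartheta(x)-\vartheta(\bar x)\big)f\dd x\le\frac{g_1}\varepsilon\Big(\frac13+O(1/n)\Big).
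\]
For large $n$, this contradicts $g_1>0$ and $\varepsilon>1/3$.
\end{IEEEproof}

\begin{remark}
By Lemma~\ref{lem:sep}(i) and Proposition~\ref{prop:collapse}, the worst-case threshold for collisions at the optimum is exactly $\ell^2/3$. For the target just constructed, no controller can drive the errors to zero while keeping the agents uniformly separated, since a limit point would be stationary. We have not determined whether uniqueness and tracking persist for $\ell^2/5<\varepsilon<\ell^2/3$.
\end{remark}

\section{Coverage in Higher Dimensions}
For $d\ge2$, collapse may be forced at any regularization. The mechanism is a symmetry-breaking argument. Near a radial target, a stationary formation must receive zero torque from the perturbation, and a perturbation that runs through enough shapes leaves no admissible formation.

\begin{theorem}[Obstruction to exact tracking]\label{thm:nogo}
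Let $d\ge2$, let $\Omega$ be a ball centered at the origin, and let $\rho_0$ be a smooth positive radial probability density. For all $T,\delta>0$, there is a smooth $T$-periodic target $\rho^\circ$, within $\delta$ of $\rho_0$ in the space-time $C^2$ norm, with the following properties for all $N\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] Every continuous path of stationary configurations on a period $[kT,(k+1)T]$, $k\in\mathbb Z_{\ge0}$, satisfies $\mathbf p(kT)=\mathbf 0$.
\item[(ii)] Started at any time from a stationary point that is not fully collapsed, the nominal law has no solution of duration $2T$ along which $\mathbf M_1$ is invertible.
\item[(iii)] For every $V>0$ there is $\eta>0$ such that the following holds for any target with $|\bar\rho-\rho^\circ|\le\eta$ and any controller. If $\|\mathbf u_i\|\le V$ for all $i$ and $\|\mathbf e_p\|+\|\mathbf e_a\|\le\eta$ throughout a period, then all agents remain within $2VT$ of the origin during that period.
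\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $(P_n)_{n\ge1}$ list each monomial, minus its Lebesgue average on $\Omega$, infinitely often. Let $t_n:=2^{-n}T$, and let $\chi_n$ be smooth functions with disjoint compact supports in $(0,T)$ and $\chi_n(t_n)=1$, extended periodically. Choose $\omega_n>0$ with
\[
\omega_n\|\chi_nP_n\|_{C^{n+1}}\le2^{-n}\min\{\delta,\tfrac12\min\rho_0\}.
\]
Then $\rho^\circ:=\rho_0+\sum_n\omega_n\chi_n(t)P_n(\mathbf x)$ is a smooth positive probability density within $\delta$ of $\rho_0$.

For (i), we may take $k=0$. By Lemma~\ref{lem:dual}, the dual variable is continuous along the path. Define
\[
U_t(\mathbf x):=\varepsilon\log\sum_ie^{(\mathbf p_i(t)^\top\mathbf x+\psi_i(t))/\varepsilon},
\]
so that $\nabla U_t=\sum_i\Pi_i\mathbf p_i$. For every skew-symmetric $\mathbf A$, stationarity gives
\[
\int(\mathbf A\mathbf x)^\top\nabla U_t\,\rho^\circ\dd\mathbf x=\frac1N\sum_i(\mathbf A\mathbf b_i)^\top\mathbf p_i=0 .
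\]
The same integral vanishes with $\rho_0$ in place of $\rho^\circ$, because the field $\rho_0\mathbf A\mathbf x$ is divergence-free and tangent to $\partial\Omega$. Subtracting at $t=t_n$,
\[
\int(\mathbf A\mathbf x)^\top\nabla U_{t_n}\,P_n\dd\mathbf x=0 .
\]
Let $n\to\infty$ along the indices where $P_n$ is a fixed polynomial. We find that $(\mathbf A\mathbf x)^\top\nabla U_0$ is orthogonal to all polynomials of zero average. It is therefore constant on $\Omega$, and it vanishes at the origin. By analyticity, it vanishes on $\mathbb R^d$.

Since $\mathbf A$ is arbitrary, $U_0$ is rotation invariant, and so is $\lim_{\theta\to\infty}U_0(\theta\mathbf x)/\theta=\max_i\mathbf p_i(0)^\top\mathbf x$. This is the support function of a polytope. For $d\ge2$ the only rotation-invariant polytope is $\{\mathbf 0\}$, which proves (i).

In (ii), such a solution would remain stationary and would cover a full period. By (i), it would meet the collapsed stationary path, on which $\boldsymbol\phi=\mathbf 0_N$ and all agents sit at the mean of the target. The times at which the two paths agree form a closed set. By invertibility of $\mathbf M_1$ and the implicit function theorem, this set is also open. The paths would then agree initially, a contradiction.

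If (iii) fails, there are counterexamples for $\eta=1/n$, which we shift to $[0,T]$. Their positions are uniformly Lipschitz and lie within $1/n$ of $\Omega^N$. A subsequence converges uniformly to a path $\mathbf p$ with $\max_i\|\mathbf p_i(0)\|\ge VT$. For fixed $t$, the dual variables are bounded by Lemma~\ref{lem:dual}(iv). Passing to a limit point shows that $\mathbf p(t)$ is stationary for $\rho^\circ(\cdot,t)$. This contradicts (i).
\end{IEEEproof}

Since $T$ is arbitrary, accurate tracking under a given speed limit can confine the team to an arbitrarily small ball, and this happens for an open set of targets. Some structure on the domain or on the target is therefore needed when $d\ge2$. We give two sufficient conditions.

\begin{theorem}[Corridors and product targets]\label{thm:higher}
Let $d\ge2$, let Assumption~\ref{ass} hold, and suppose that either
\begin{enumerate}
\item[(a)] $r\le\ell/4$ and $0<\varepsilon\le\ell^2/20$; or
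\item[(b)] $\Omega$ is a box, $\bar\rho=\prod_m\bar\rho_m(x_m,t)$ is the product of its marginals, $N=N_1\cdots N_d$ with $N_m\ge2$, and $0<\varepsilon\le\ell_m^2/5$ for all $m$, where $\ell_m:=1/(N_m\sup\bar\rho_m)$.
\end{enumerate}
Then there is a $C^1$ path $(\mathbf z(t),\boldsymbol\phi(t))$ of stationary points with bounded derivative. In case (a), $\mathbf z(t)$ is the unique global minimizer up to relabeling, and $\mathbf M_1$ is invertible along it. In case (b), it is the grid formed by the one-dimensional minimizers. From any $\mathbf p(0)\in\Omega^N$, suitably labeled, the inputs
\begin{equation}\label{eq:blend}
\mathbf u=-K_x(\mathbf p-\mathbf z)+(1-e^{-K_xt})\dot{\mathbf z}
\end{equation}
are bounded, keep the agents in $\Omega$, and give, for $i\ne j$,
\[
\|\mathbf p_i-\mathbf z_i\|\le De^{-K_xt},\quad\|\mathbf p_i-\mathbf p_j\|\ge(1-e^{-K_xt})g_\star .
\]
Here $g_\star=2\ell/3$ in case (a) and $g_\star=0.82\min_m\ell_m$ in case (b). The errors at $(\mathbf p,\boldsymbol\phi)$ are $O(e^{-K_xt})$.
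\end{theorem}
\begin{IEEEproof}
In case (a), take a global minimizer $\mathbf z$ with its assignments, fix $i\ne j$, and let $\omega:=\Pi_i+\Pi_j$. Suppose $\omega\bar\rho$ is split into two parts of mass $1/N$, served from their barycenters $\mathbf b,\mathbf b'$. The quadratic cost of the pair is then a constant minus $\|\mathbf b-\mathbf b'\|^2/(4N)$.

As a competitor, split $\omega\bar\rho$ sharply at the median of the coordinate $s$. Its marginal in $s$ is at most $R$, so the two barycenters lie at least $\ell/2$ from the median hyperplane, on opposite sides. The entropy term in~\eqref{eq:cost} increases by at most $2\varepsilon\log2/N$, because
\[
\omega\log\omega-\Pi_i\log\Pi_i-\Pi_j\log\Pi_j\le\omega\log2 .
\]
Optimality thus implies $\|\mathbf z_i-\mathbf z_j\|^2\ge\ell^2-8\varepsilon\log2$. The first coordinates then satisfy
\[
|s_i-s_j|^2\ge\ell^2-8\varepsilon\log2-4r^2\ge0.47\,\ell^2>(2\ell/3)^2 .
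\]
After relabeling, $\mathbf z$ lies in the convex set defined by $s_{k+1}-s_k\ge2\ell/3$ and $\|\mathbf y_i\|\le r$. On this set, at equal masses, \eqref{eq:bound} gives
\[
\lmax(\mathbf J)\le6\Big(\frac{3\pi^2}{1600}+\frac1{16}+\frac9{256}\Big)<0.7 .
\]
Uniqueness, invertibility, and regularity in time follow as in Theorem~\ref{thm:main}(i).

In case (b), apply Theorem~\ref{thm:main}(i) to each $\bar\rho_m$ with $N_m$ agents, obtaining positions $z^m_i$ and dual variables $\phi^m_i$. To the multi-index $(i_1,\dots,i_d)$ assign the position $(z^1_{i_1},\dots,z^d_{i_d})$ and the dual variable $\sum_m\phi^m_{i_m}$. The assignment~\eqref{eq:softmax} factorizes over the coordinates. Hence all masses equal $1/N$ and each barycenter is the corresponding grid point.

In both cases, the solution of~\eqref{eq:blend} is
\[
\mathbf p(t)=e^{-K_xt}\mathbf p(0)+(1-e^{-K_xt})\mathbf z(t).
\]
It lies in $\Omega^N$ and satisfies the tracking bound. The errors decay at the same rate, since the sensitivities are bounded for bounded $(\mathbf p,\boldsymbol\phi)$.

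It remains to choose the labels. In case (a), sort the agents by their first initial coordinate. In case (b), sort them by the first coordinate into $N_1$ equal groups, sort each group by the second coordinate into $N_2$ equal groups, and so on. For any two agents there is then a coordinate in which their references differ by at least $g_\star$ and their initial positions are weakly ordered in the same way. This gives the separation bound.
\end{IEEEproof}

\begin{remark}
The path $\mathbf z$ can be generated online. One solves a strongly convex program at $t=0$ and integrates the nominal law from its solution, coordinatewise in case (b). The grid is stationary, but we do not claim that it is a minimizer. If $\bar\rho_m\ge\underline\rho>0$, each quantile interval has length at most $1/(N_m\underline\rho)$. Proposition~\ref{prop:bias} and the product coupling then give
\[
\mathcal W_2^2(\mathbf z)\le\Big(\frac18+\frac3{625}\Big)\sum_m(N_m\underline\rho)^{-2},
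\]
which is of order $N^{-2/d}$ when the $N_m$ are equal.
\end{remark}

\section{Numerical Illustration}
We evaluate the bounds in closed form on the one-dimensional example of~\cite{source}; no new simulations are reported. There, $N=5$ agents follow a moving Gaussian of variance $9$ over a finite horizon. Restrict it to an interval that retains at least $99.9\%$ of its mass over this horizon, and renormalize. Then $\ell\ge0.999\sqrt{18\pi}/5>1.5$, and Theorem~\ref{thm:main} covers every $\varepsilon\le0.45$. In this range, the optimal positions are at least $1.23$ apart. For the value $\varepsilon=0.1$ tested in~\cite{source}, Proposition~\ref{prop:bias} bounds the loss in $\mathcal W_2^2$ by $3\cdot10^{-5}$, whereas $\varepsilon\log N\approx0.16$. This is consistent with the identical costs reported there for $\varepsilon=0$ and $\varepsilon=0.1$. The values $\varepsilon\ge3$ considered there, including the case $\varepsilon=6$ with partial collapse, lie outside our guarantee.

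\section{Conclusion}
This paper gave explicit conditions under which entropic coverage can be tracked without an invertibility assumption. On an interval, for $\varepsilon\le\ell^2/5$, ramping the feedforward action and the regularization yields collision-free exponential convergence to the global optimum, and no such result holds beyond $\ell^2/3$. In higher dimensions, exact tracking can force collapse for every $N$ and $\varepsilon$, while it remains possible for small regularization in thin corridors and for product targets covered by a grid. Open questions include the range between the constants $1/5$ and $1/3$, wider classes of multidimensional targets, and distributed implementations.

\end{document}
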